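# Spurious likelihood maxima in binomial and multinomial autoregressive models with application to change-point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** The log-likelihood of the first-order binomial autoregressive (BAR(1)) model is not concave. Likelihood-based change-point tests nevertheless rely on its expectation having no stationary point other than the true parameter. This article proves that property in a much wider setting. Suppose that $N$ independent units with identically distributed covariates have binary outcomes, and only the total outcome is observed. Then the expected log-likelihood increases strictly along every line segment leading to the true regression function. This holds for every $N$ and every covariate distribution, and also when the total is censored, under-reported or perturbed by log-concave noise. For exact totals, the population EM algorithm converges from every starting point. For the BAR(1) model, the likelihood equations eventually have a unique root, and the likelihood cumulative sum (CUSUM) tests are consistent against any fixed number of change-points. We then show that the restriction to binary outcomes cannot simply be dropped. For all large $r$, the $r$-state version of the model can have $2^{c\sqrt r}$ population local maxima, and there are fixed parameter changes under which the same CUSUM statistics stay bounded.

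**Keywords:** BAR(1) model · Change-point · CUSUM test · EM algorithm · Aggregate data · Local maxima

## 1 Introduction

Bounded count time series typically record how many of $N$ units are in a given state. They are usually modelled with the binomial thinning operator of Steutel and van Harn (1979), for which $\alpha\circ X$ is a sum of $X$ independent Bernoulli($\alpha$) variables. The basic model is due to McKenzie (1985).

**Definition 1.** The BAR(1) process with parameter $\theta=(\alpha,\beta)\in(0,1)^2$ is
$$X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),\qquad X_0\sim \mathrm B(N,p),$$
where all thinnings are independent, $\rho=\alpha-\beta$ and $p=\beta/(1-\rho)$.

Equivalently, $X_t$ is the sum of $N$ independent stationary two-state Markov chains. Weiß and Pollett (2012) and Weiß and Kim (2013) studied applications and estimation. Allowing more states gives the classical model for aggregate Markov data (Lee et al., 1970; Bernstein and Sheldon, 2016).

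**Definition 2.** The multinomial AR(1) process with an $r\times r$ transition matrix $P$ is $\mathbf X_t=(X_t(1),\dots,X_t(r))$, where $X_t(x)$ counts how many of $N$ independent Markov chains with transition matrix $P$ are in state $x$ at time $t$.

Following Lee et al. (2003) and Kang and Lee (2009), Sheng et al. (2024) constructed CUSUM tests for the BAR(1) model. The test based on the conditional maximum likelihood (CML) estimator was the most powerful in their simulations. Their Theorem 6 states that its statistic diverges under the alternative, and refers to the least squares case for the proof.

However, the least squares criterion is quadratic in $(\alpha,\beta)$, whereas the log-likelihood is not concave. If the old parameter is a stationary point of the expected log-likelihood of the new regime, then the new observations do not move the estimator, and the change can be missed. In the general theory of score-based procedures, such behaviour is excluded by a detectability assumption; see Kirch and Reckruehm (2024). The following example shows that the question is not a formality.

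**Example 1.** Let $N$ be even. Given $X_{t-1}=N/2$, the parameters $(\alpha,\beta)$ and $(\beta,\alpha)$ produce the same law of $X_t$. When $p=1/2$ and $\rho\ne0$, the expected log-likelihood conditional on the most frequent state therefore has two global maxima, with opposite signs of $\rho$. Uniqueness can only come from averaging over $X_{t-1}$.

The same likelihood occurs for $2\times2$ tables observed through their margins (Plackett, 1977), in ecological inference (Wakefield, 2004), and as the count loss in learning from label proportions (Shukla et al., 2023). The closest result known to us is that of Rosenman (2019). For a logistic regression function, he showed that the log-likelihood is not concave in general, but is asymptotically concave near the true value. Global results are known for Gaussian mixtures. There, population EM is globally well behaved for two balanced components (Xu et al., 2016; Daskalakis et al., 2017), while three components allow spurious maxima (Jin et al., 2016).

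This article gives global results of both kinds for aggregated counts. Theorem 1 shows that binary outcomes never produce a spurious stationary point, whatever the covariates and the number of units. Theorem 4 shows that outcomes with many categories can produce superpolynomially many spurious maxima.

Section 2 treats binary outcomes and the BAR(1) model. Section 3 treats the multinomial model. Section 4 applies both results to change-point detection, and Section 5 concludes. The proofs are in the Appendix.

## 2 Likelihood for counts of binary outcomes

### 2.1 Absence of spurious stationary points

Let $\mu$ be a probability measure on an arbitrary measurable space. Let $\mathcal A$ be the set of measurable functions $a$ on this space with $0<\inf a\le\sup a<1$.

**Definition 3.** In the aggregated binary model with regression function $b\in\mathcal A$, the covariates $Z=(Z_1,\dots,Z_N)$ are i.i.d. with law $\mu$. Given $Z$, the outcomes $B_i$ are independent Bernoulli($b(Z_i)$) variables, with total $K=\sum_iB_i$. One observes $Z$ and an integer-valued report $Y$. The conditional law of $Y$, given the covariates and outcomes, is a known distribution $Q(\cdot\mid K)$.

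**Assumption 1.**

1. For each $y$, the sequence $k\mapsto Q(y\mid k)$ is log-concave and has no internal zeros.
2. $Q(y\mid k)Q(y'\mid k')\ge Q(y\mid k')Q(y'\mid k)$ for $y<y'$ and $k<k'$.
3. The distributions $Q(\cdot\mid k)$, $0\le k\le N$, are not all equal.

The main case is the exact count $Y=K$. The assumption also covers the pooled test $Y=\mathbf 1\{K\ge1\}$, any other nonconstant nondecreasing function of $K$, the under-reported count $Y=\pi\circ K$, and $K$ plus independent log-concave noise.

For a candidate $a\in\mathcal A$, let $\mathrm P_a(y\mid Z)$ be the probability of $Y=y$ when $b$ is replaced by $a$. With expectations under the true model, define
$$L(a)=\mathrm E\log\frac{\mathrm P_a(Y\mid Z)}{\mathrm P_b(Y\mid Z)},\qquad J(a)=\frac{d}{ds}L\big(a+s(b-a)\big)\Big|_{s=0}.$$
Let $\Lambda(a)$ be the ratio of the supremum to the infimum of the odds $a/(1-a)$.

**Theorem 1.** *Under Assumption 1, for every $N\ge1$, every $\mu$ and all $a,b\in\mathcal A$, we have $J(a)>0$ unless $a=b$ $\mu$-almost everywhere. If $Y=K$, then*
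$$J(a)\ \ge\ \frac1{\Lambda(a)}\int\frac{(b-a)^2}{a(1-a)}\,d\mu. \tag{2.1}$$

Applying the theorem at each point of the segment from $a$ to $b$ shows that $L$ increases strictly along it. Thus, on any convex class containing $b$, the true function is the only local maximizer and the only constrained stationary point. Examples are linear probability models, monotone functions and Lipschitz balls. The bound (2.1) does not depend on $N$.

**Remark 1.** The inequalities can be averaged over $N$ and $\mu$, so groups may have different sizes and different covariate distributions. Independent sampling within a group is essential, since Example 1 gives a counterexample for a fixed composition. Logistic-linear classes are not convex in $a$, and the theorem does not exclude local maxima within them.

For $Y=K$, the population EM algorithm (Dempster et al., 1977) iterates the map
$$(\mathcal Ma)(z)=\mathrm E\big[\mathrm P_a(B_1=1\mid K,Z)\,\big|\,Z_1=z\big].$$

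**Theorem 2.** *If $Y=K$, then for every starting point $a\in\mathcal A$, the iterates $\mathcal M^ja$ converge to $b$ in $L^2(\mu)$ at a geometric rate.*

### 2.2 CML estimation for the BAR(1) model

Let $\theta_0=(\alpha_0,\beta_0)$ be the true parameter, with corresponding values $p_0$ and $\rho_0$. Write
$$\ell_t(\theta)=\log \mathrm P_\theta(X_t\mid X_{t-1}),\qquad L_n=\sum_{t=1}^n\ell_t,\qquad G(\theta;\theta_0)=\mathrm E_{\theta_0}\nabla\ell_1(\theta),$$
and let $\omega=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$ be the log odds ratio. In Theorem 1, take the previous state of a unit as its covariate, so that $\mu$ is Bernoulli($p_0$). Then (2.1) becomes
$$\big\langle G(\theta;\theta_0),\theta_0-\theta\big\rangle\ \ge\ e^{-|\omega|}\left\{\frac{p_0(\alpha_0-\alpha)^2}{\alpha(1-\alpha)}+\frac{(1-p_0)(\beta_0-\beta)^2}{\beta(1-\beta)}\right\}. \tag{2.2}$$

As for the bivariate binomial distribution (Hamdan and Nasro, 1986), the likelihood equations reduce to one scalar equation. Let $m_\omega(x,y)$ be the mean of the noncentral hypergeometric law
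$$\mathrm P(H=h)\propto\binom xh\binom{N-x}{y-h}e^{\omega h}. \tag{2.3}$$
Let $\Gamma_\omega(u,v)$ be the copula of Plackett (1965). It is the unique $c\in[\max(0,u+v-1),\min(u,v)]$ with $c(1-u-v+c)=e^\omega(u-c)(v-c)$. Put $\bar x=n^{-1}\sum_tX_{t-1}$, $\bar y=n^{-1}\sum_tX_t$ and
$$F_n(\omega)=\frac1n\sum_{t=1}^nm_\omega(X_{t-1},X_t)-N\,\Gamma_\omega(\bar x/N,\bar y/N).$$

**Theorem 3.** *Let $\theta_0\in[\delta,1-\delta]^2$, $\delta>0$, have log odds ratio $\omega_0$, and let $T\ge|\omega_0|+1$.*

*(i) There is a constant $C$, depending only on $\delta$ and $T$, such that for all $N$ and $n$ the following holds with probability at least $1-C/n$. The function $L_n$ has exactly one stationary point in the region $|\omega|\le T$, and this point maximizes $L_n$ over the region. Its log odds ratio is the only zero of $F_n$ in $[-T,T]$, and $F_n$ changes sign there from positive to negative.*

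*(ii) For fixed $N$, almost surely for all large $n$, $L_n$ has exactly one stationary point in $(0,1)^2$. It is the global maximizer, and the EM algorithm converges to it from every starting point.*

**Remark 2.** Sheng et al. (2024) replaced the CML estimator by the least squares estimator in their segmentation algorithm, because numerical maximization was more than fifty times slower. By Theorem 3, on a homogeneous segment the CML estimator is found with high probability by scalar bisection. The segment length needed for this guarantee does not grow with $N$.

## 3 Likelihood for the multinomial model

Consider a stationary multinomial AR(1) process with true matrix $P_0$. On the set of all $r\times r$ stochastic matrices, define
$$\mathcal L(P)=\mathrm E\log\frac{\mathrm P_P(\mathbf X_1\mid\mathbf X_0)}{\mathrm P_{P_0}(\mathbf X_1\mid\mathbf X_0)}.$$
For $r=2$ and positive $P_0$, Theorem 1 shows that every superlevel set of $\mathcal L$ is star-shaped about $P_0$.

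**Theorem 4.** *There is an $r_0$ such that, for every $r\ge r_0$ and $N=2r\lceil20\sqrt r\,\rceil$, some doubly stochastic matrix $P_0$ with positive entries has the following properties. The set $\{\mathcal L\ge-1/32\}$ has at least $2^{\sqrt r/5000}$ connected components, and contains at least $2^{\sqrt r/5000}$ local maximizers of $\mathcal L$. These maximizers have positive entries, and $P_0$ is the only global maximizer.*

**Remark 3.** The construction arranges the states in long rings. Sending one additional unit along every edge of a ring leaves all counts unchanged; this is a move in the sense of Diaconis and Sturmfels (1998). Raising the mean flow around a ring by exactly one unit is therefore almost invisible. Raising it by half a unit is easily seen, because the counts reveal the total displacement modulo the length of the ring. Hence every well-fitting matrix has an integer winding number for each ring. Such winding numbers are familiar in statistical physics (Pollock and Ceperley, 1987). The proof shows that they separate the full parameter space, including matrices that allow transitions between any two states.

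## 4 CUSUM tests for change-point detection

Fix $N$, and let the parameter space $\Theta$ be compact and convex. Let $\hat\theta_k$ maximize $L_k$ over $\Theta$, and put $S_k=\nabla L_k$. We consider the estimator-based statistic of Sheng et al. (2024) and a score statistic of the type used by Berkes et al. (2004):
$$C_n^{CML}=\max_{k_0\le k\le n}\frac{k^2}{n}(\hat\theta_k-\hat\theta_n)^\top\hat W_n(\hat\theta_k-\hat\theta_n),\qquad C_n^{S}=\max_{k\le n}\frac1n\Big\|S_k(\tilde\theta_n)-\frac knS_n(\tilde\theta_n)\Big\|^2 .$$

Here $k_0$ is fixed. The weight $\hat W_n$ is any symmetric matrix whose eigenvalues lie in a fixed compact subset of $(0,\infty)$, for example the expected Fisher information at $\hat\theta_n$. The estimator $\tilde\theta_n$ is any point of $\Theta$ satisfying
$$\langle S_n(\tilde\theta_n),\theta-\tilde\theta_n\rangle\le0\quad\text{for all }\theta\in\Theta, \tag{4.1}$$
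for example any local maximizer of $L_n$.

### 4.1 Consistency for the BAR(1) model

Let $0=\lambda_0<\lambda_1<\dots<\lambda_{m+1}=1$ with $m\ge1$, and put $\tau_j=[n\lambda_j]$. Suppose that the parameter equals $\theta_j$ on $(\tau_{j-1},\tau_j]$, with $\theta_{j+1}\ne\theta_j$. The chain may be continued or restarted at each change. Write $w_j=\lambda_j-\lambda_{j-1}$ and $\bar\theta=\sum_jw_j\theta_j$.

**Theorem 5.** *Let $\Theta=[\delta,1-\delta]^2$, $\delta>0$, contain all $\theta_j$ in its interior. Then $\mathrm P(C_n^{CML}\ge cn)\to1$ for some $c>0$, and*
$$\sqrt{C_n^S/n}\ \ge\ 4\delta^3\,\frac{\sum_{j=1}^{m+1}w_j\|\theta_j-\bar\theta\|^2}{\sum_{j=1}^m\|\theta_{j+1}-\theta_j\|}-o_p(1).$$

The first conclusion also holds in the coordinates $(\rho,p)$, since the change of coordinates is bi-Lipschitz on $\Theta$. The second does not require the pooled likelihood to be maximized globally.

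### 4.2 Undetected changes in the multinomial model

Define the same statistics for the multinomial model, using the free entries of $P$ as parameters and taking $\tilde\theta_n=\hat\theta_n$.

**Theorem 6.** *Take $r$, $N$ and $P_0$ as in Theorem 4, and let $P_1\ne P_0$ be one of the local maximizers given there. Let $\Theta$ be a compact convex set of positive stochastic matrices containing both. There is a $\lambda_*<1$ such that, if the transition matrix changes from $P_1$ to $P_0$ at time $[n\lambda]$ with fixed $\lambda\in(\lambda_*,1)$, then*
$$C_n^{CML}=O_p(1)\qquad\text{and}\qquad C_n^S=O_p(1).$$

The model here is identifiable and regular, and both regimes have length proportional to $n$. Thus the usual regularity conditions cannot yield the divergence in Theorem 5. It depends on the global property established in Theorem 1.

## 5 Conclusion

The expected likelihood for a count of binary outcomes has no spurious stationary point. This yields global convergence of EM, uniqueness of the CML estimator and consistency of the likelihood CUSUM tests for the BAR(1) model. With many categories, spurious maxima exist and can hide a change-point from these tests. The number $r_0$ produced by our argument is very large. We do not know the smallest number of categories that allows a spurious maximum, and the case of three categories remains open.

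## Appendix

We use three classical facts.

- Convolution preserves log-concavity without internal zeros (Karlin, 1968).
- Likelihood ratio order implies stochastic order.
- The mass function $e$ of a sum of $n$ independent Bernoulli variables satisfies Newton's inequalities (Hardy et al., 1952):
$$(k+1)(n-k+1)\,e(k-1)e(k+1)\le k(n-k)\,e(k)^2,\qquad 0\le k\le n .$$

For a finite set $I$ and numbers $a_j,b_j\in[0,1]$, let $p_I$ be the mass function of a sum of independent Bernoulli($b_j$) variables, $j\in I$. Define $e_I$ in the same way from the $a_j$.

**Lemma 1.** *For integers $k>l\ge0$,*
$$p_I(k)e_I(l)-p_I(l)e_I(k)=\sum_{j\in I}(b_j-a_j)\,c_{kl}(I\setminus\{j\}),$$
*where $c_{kl}(I')\ge0$ depends only on $(a_i,b_i)_{i\in I'}$.*

**Proof of Lemma 1.** Put $A_j(u,v)=(1-b_j+b_ju)(1-a_j+a_jv)$. Then
$$A_j(u,v)-A_j(v,u)=(b_j-a_j)(u-v).$$
The left side of the lemma is the coefficient of $u^kv^l$ in
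$$\prod_{j\in I}A_j(u,v)-\prod_{j\in I}A_j(v,u)=\sum_{j\in I}(b_j-a_j)H_{I\setminus\{j\}}(u,v),$$
where
$$H_{I'}(u,v)=(u-v)\int_0^1\prod_{i\in I'}\{sA_i(u,v)+(1-s)A_i(v,u)\}\,ds .$$
The identity follows by differentiating the corresponding product over $I$ with respect to $s$.

Let $c_{kl}(I')$ be the coefficient of $u^kv^l$ in $H_{I'}$. It is affine in each $a_i$ and each $b_i$ separately. It therefore suffices to prove nonnegativity when all these numbers lie in $\{0,1\}$.

In that case each $A_i$ is $1$, $uv$, $u$ or $v$. If the last three occur $d$, $g$ and $h$ times, the substitution $z=su+(1-s)v$ gives
$$H_{I'}(u,v)=(uv)^d\int_v^uz^g(u+v-z)^h\,dz .$$
With $n=g+h+1$, the identity between incomplete beta integrals and binomial tails gives
$$\int_v^uz^g(u+v-z)^h\,dz=\frac{g!\,h!}{n!}\sum_{i=0}^n\binom ni\big(\mathbf 1\{i>g\}-\mathbf 1\{n-i>g\}\big)u^iv^{n-i}.$$
Every coefficient with $i>n-i$ is nonnegative. ∎

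**Lemma 2.** *Let $E_0,E_1,E_2\ge0$ be not all zero, with $E_1^2\ge E_0E_2$. For $a,a'\in(0,1)$, put*
$$D(a,a')=(1-a)(1-a')E_0+\{a(1-a')+a'(1-a)\}E_1+aa'E_2 .$$
*Then $1/D(a,a')=\int_0^\infty\phi_s(a)\phi_s(a')\,ds$ for some nonnegative functions $\phi_s$.*

**Proof of Lemma 2.** By hypothesis, $E_0+2E_1x+E_2x^2=2f(x)g(x)$ for nonzero affine functions $f,g$ with nonnegative coefficients. Let $x=a/(1-a)$ and $x'=a'/(1-a')$. Comparing coefficients gives
$$D(a,a')=(1-a)(1-a')\{f(x)g(x')+g(x)f(x')\}.$$
Take $\phi_s(a)=\exp\{-sf(x)/g(x)\}/\{(1-a)g(x)\}$. ∎

**Proof of Theorem 1.** Write $a_i=a(Z_i)$, $b_i=b(Z_i)$ and $\varepsilon_i=b_i-a_i$. Discard the values $y$ for which $Q(y\mid\cdot)$ vanishes identically. The ratio $\mathrm P_a(y\mid Z)/\max_kQ(y\mid k)$ is bounded away from zero, and $\sum_y\max_kQ(y\mid k)\le N+1$. This justifies the interchanges of sums, derivatives and expectations below. In particular,
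$$J(a)=\mathrm E\sum_i\varepsilon_i\sum_y\mathrm P_b(y\mid Z)\,s_i(y),\qquad s_i(y)=\frac{\partial}{\partial a_i}\log \mathrm P_a(y\mid Z).$$

**Step 1. A decomposition of $J$.** Fix $Z$, $y$ and $i$. Let $I=\{1,\dots,N\}\setminus\{i\}$ and $q_k=Q(y\mid k)$. For $h=0,1$, put
$$U_h=\sum_kp_I(k)q_{k+h},\qquad V_h=\sum_ke_I(k)q_{k+h}.$$
Then $\mathrm P_b=(1-b_i)U_0+b_iU_1$, $\mathrm P_a=(1-a_i)V_0+a_iV_1$ and $s_i=(V_1-V_0)/\mathrm P_a$. Direct expansion gives
$$\mathrm P_b\,s_i=\varepsilon_i(U_1-U_0)s_i+(U_1-U_0)+\frac{U_0V_1-U_1V_0}{\mathrm P_a}.$$
The middle term sums to zero over $y$. For the last term, Lemma 1 gives
$$U_0V_1-U_1V_0=\sum_{k>l}\{p_I(k)e_I(l)-p_I(l)e_I(k)\}(q_kq_{l+1}-q_{k+1}q_l)=\sum_{j\ne i}\varepsilon_j\gamma_{ij}(y),$$
where the sums run over $0\le l<k\le N-1$ and
$$\gamma_{ij}(y)=\sum_{k>l}c_{kl}(I\setminus\{j\})(q_kq_{l+1}-q_{k+1}q_l).$$
By Lemma 1 and the log-concavity of $q$, the quantity $\gamma_{ij}(y)$ is nonnegative. It does not depend on $Z_i$ or $Z_j$. By exchangeability,
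$$J(a)=N\,\mathrm E[\varepsilon_1^2W]+N(N-1)\sum_y\mathrm E\left[\gamma_{12}(y)\frac{\varepsilon_1\varepsilon_2}{\mathrm P_a(y\mid Z)}\right], \tag{A.1}$$
where, with $I=\{2,\dots,N\}$,
$$W=\sum_{k=0}^{N-1}p_I(k)\{\bar s(k+1)-\bar s(k)\},\qquad \bar s(k)=\sum_yQ(y\mid k)s_1(y).$$
For $N=1$ the second term of (A.1) is absent.

**Step 2. The second term is nonnegative.** Fix $y$ and condition on $Z_3,\dots,Z_N$. Put $E_h=\sum_ke_{\{3,\dots,N\}}(k)q_{k+h}$ for $h=0,1,2$. These are consecutive terms of a convolution of log-concave sequences, so $E_1^2\ge E_0E_2$. Moreover, $\mathrm P_a(y\mid Z)=D(a_1,a_2)$ in the notation of Lemma 2. Since $Z_1$ and $Z_2$ are i.i.d.,
$$\mathrm E\left[\frac{\varepsilon_1\varepsilon_2}{\mathrm P_a(y\mid Z)}\,\Big|\,Z_3,\dots,Z_N\right]=\int_0^\infty\left\{\int(b-a)\,\phi_s(a)\,d\mu\right\}^2ds\ \ge0 .$$
The factor $\gamma_{12}(y)\ge0$ is fixed by the conditioning. Hence
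$$J(a)\ge N\,\mathrm E[\varepsilon_1^2W]. \tag{A.2}$$

**Step 3. Positivity of $W$.** Fix $Z$ and keep $I=\{2,\dots,N\}$. Under $a$, the mass function of $K$ is $e(k)=(1-a_1)e_I(k)+a_1e_I(k-1)$. Its score with respect to $a_1$ is $\sigma(k)=\{e_I(k-1)-e_I(k)\}/e(k)$. For $0\le k\le N-1$, Newton's inequalities give
$$\sigma(k+1)-\sigma(k)=\frac{e_I(k)^2-e_I(k-1)e_I(k+1)}{e(k)e(k+1)}\ge\frac{N}{(k+1)(N-k)}\,\frac{e_I(k)^2}{e(k)e(k+1)}>0. \tag{A.3}$$

Now $s_1(y)=\mathrm E_a[\sigma(K)\mid Y=y,Z]$. By parts 2 and 3 of Assumption 1, the conditional laws of $K$ given $Y=y$ increase stochastically with $y$ and are not all equal. Thus $s_1$ is nondecreasing and nonconstant. By part 2 again, $\bar s$ is nondecreasing. It is nonconstant because, given $Z$,
$$\mathrm{Cov}_a\{\bar s(K),\sigma(K)\}=\mathrm{Cov}_a\{s_1(Y),\sigma(K)\}=\mathrm{Var}_a\{s_1(Y)\}>0 .$$
All the weights $p_I(k)$ are positive, so $W>0$. With (A.2), this proves the first assertion.

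**Step 4. The bound (2.1).** If $Y=K$, then $\bar s=\sigma$. Let $x_j=a_j/(1-a_j)$, and let $x_-$ and $x_+$ be the infimum and supremum of the odds. The number $e_I(k)$ is proportional to the $k$th elementary symmetric polynomial in $x_2,\dots,x_N$. Hence
$$(N-k)\,x_-\,e_I(k-1)\le k\,e_I(k)\le(N-k)\,x_+\,e_I(k-1),\qquad 0\le k\le N.$$
For $0\le k\le N-1$, it follows that
$$\frac{e(k)}{e_I(k)}\le(1-a_1)\frac{x_1}{x_-}\frac N{N-k},\qquad \frac{e(k+1)}{e_I(k)}\le a_1\frac{x_+}{x_1}\frac N{k+1}.$$
Substitution in (A.3) gives $W\ge1/\{N\Lambda(a)a_1(1-a_1)\}$. Now (A.2) gives (2.1). ∎

**Proof of Theorem 2.** Choose $\delta>0$ with $\delta\le b\le1-\delta$. The events $K=N$ and $K=0$ determine $B_1$, so $\delta^N\le\mathcal Ma\le1-\delta^N$. After one iteration we may therefore assume that $a$ obeys these bounds.

Put $\|f\|_a^2=\int f^2/\{a(1-a)\}\,d\mu$. Since $s_1(K)=\{\mathrm P_a(B_1=1\mid K,Z)-a_1\}/\{a_1(1-a_1)\}$,
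$$J(a)=N\int\frac{(b-a)(\mathcal Ma-a)}{a(1-a)}\,d\mu .$$
By (2.1) and the Cauchy–Schwarz inequality, $\|b-a\|_a\le N\Lambda(a)\|\mathcal Ma-a\|_a$.

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. Jensen's inequality, conditionally on $(K,Z)$, and Pinsker's inequality give
$$L(\mathcal Ma)-L(a)\ge N\int\mathrm{kl}(\mathcal Ma,a)\,d\mu\ge2N\int(\mathcal Ma-a)^2d\mu\ge c\,\|b-a\|_a^2,$$
where $c>0$ depends only on $\delta$ and $N$. By data processing,
$$-L(a)\le N\int\mathrm{kl}(b,a)\,d\mu\le N\|b-a\|_a^2 .$$
Hence $0\le-L(\mathcal Ma)\le(1-c/N)\{-L(a)\}$ and $\|b-a\|_a^2\le-L(a)/c$. Iteration proves the theorem. ∎

**Lemma 3.** *For $|\omega|\le T$, the function $m_\omega(x,y)-N\Gamma_\omega(x/N,y/N)$ and its first two derivatives in $\omega$ are bounded by a constant depending only on $T$.*

**Proof of Lemma 3.** Put $\Phi(z)=z(N-x-y+z)-e^\omega(x-z)(y-z)$. On the interval $[\max(0,x+y-N),\min(x,y)]$,
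$$\Phi'(z)=(N-x-y+2z)+e^\omega(x+y-2z)\ge Ne^{-T},$$
because the two brackets are nonnegative and sum to $N$. The same calculation and the implicit function theorem show that $\Gamma$ is smooth on $[-T,T]\times[0,1]^2$.

The generating polynomial of a hypergeometric law has only real zeros (Vatutin and Mikhailov, 1982). Hence $m_\omega$ is a constant plus a sum of at most $N$ shifted logistic functions of $\omega$. In particular, $m_\omega/N$ and its first three derivatives are bounded.

The ratio of consecutive probabilities in (2.3) gives $\mathrm E\Phi(H)=0$. Since $\Phi$ is quadratic and $\mathrm{Var}\,H=\partial_\omega m_\omega$, this means $\Phi(m_\omega)=(e^\omega-1)\partial_\omega m_\omega$. Also $\Phi(N\Gamma_\omega)=0$. Therefore
$$m_\omega-N\Gamma_\omega=\frac{(e^\omega-1)\,\partial_\omega m_\omega/N}{\Phi'\{(m_\omega+N\Gamma_\omega)/2\}/N}.$$
The numerator, the denominator and their first two derivatives are bounded, and the denominator is at least $e^{-T}$. ∎

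**Proof of Theorem 3.** In Steps 1–4, all constants depend only on $\delta$ and $T$.

**Step 1. The profile likelihood.** With $\eta=\log\{\beta/(1-\beta)\}$,
$$\log \mathrm P_\theta(y\mid x)=\eta y-x\log(1+e^{\eta+\omega})-(N-x)\log(1+e^\eta)+\log\sum_h\binom xh\binom{N-x}{y-h}e^{\omega h}.$$
Suppose that $0<\bar x,\bar y<N$. For fixed $\omega$, $L_n$ is strictly concave in $\eta$, and is maximal when $\alpha\bar x+\beta(N-\bar x)=\bar y$. At that point $\alpha\bar x=N\Gamma_\omega(\bar x/N,\bar y/N)$. The profile log-likelihood therefore has derivative $nF_n(\omega)$, and the stationary points of $L_n$ correspond bijectively to the zeros of $F_n$.

If $\bar x$ or $\bar y$ equals $0$ or $N$, then $F_n\equiv0$. This is excluded on the event used in Step 4. We also record the score:
$$\nabla\log \mathrm P_\theta(y\mid x)=\left(\frac{m_\omega-\alpha x}{\alpha(1-\alpha)},\ \frac{y-m_\omega-\beta(N-x)}{\beta(1-\beta)}\right). \tag{A.4}$$

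**Step 2. The population equation.** Put $c_\omega=\Gamma_\omega(p_0,p_0)$ and $F(\omega)=\mathrm E\,m_\omega(X_0,X_1)-Nc_\omega$. Let $\theta$ have coordinates $\alpha=c_\omega/p_0$ and $\beta=(p_0-c_\omega)/(1-p_0)$, so that its log odds ratio is $\omega$. With $\Delta=c_{\omega_0}-c_\omega$, equation (A.4) gives
$$G(\theta;\theta_0)=F(\omega)\left(\frac1{\alpha(1-\alpha)},\frac{-1}{\beta(1-\beta)}\right),\qquad\theta_0-\theta=\Delta\left(\frac1{p_0},\frac{-1}{1-p_0}\right).$$
Thus (2.2) reads $F(\omega)\Delta\ge e^{-|\omega|}\Delta^2$. Since $p_0\in[\delta,1-\delta]$, the derivative $\partial_\omega c_\omega$ is bounded below by a positive constant. So for some $\kappa\in(0,1]$,
$$F(\omega)(\omega_0-\omega)\ge\kappa(\omega_0-\omega)^2,\qquad|\omega|\le T. \tag{A.5}$$

**Step 3. Uniform approximation.** Let $A_\omega(x,y)$ be the tangent plane of $N\Gamma_\omega(x/N,y/N)$ at $(Np_0,Np_0)$. Put $R_\omega=m_\omega-A_\omega$ and $\xi(x)=(x-Np_0)/\sqrt N$. Since $A_\omega$ is affine, $F(\omega)=\mathrm ER_\omega(X_0,X_1)$ and
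$$F_n(\omega)=\frac1n\sum_tR_\omega(X_{t-1},X_t)-\big\{N\Gamma_\omega(\bar x/N,\bar y/N)-A_\omega(\bar x,\bar y)\big\}. \tag{A.6}$$
By Taylor's theorem and Lemma 3,
$$|\partial_\omega^jR_\omega(x,y)|\le C\{1+\xi(x)^2+\xi(y)^2\},\qquad j=0,1,2.$$
Likewise, the term in braces in (A.6) and its derivative are at most $C\{\xi(\bar x)^2+\xi(\bar y)^2\}$ in absolute value. Also $\mathrm E\xi(X_0)=0$ and $\mathrm E\xi(X_0)^4\le C$.

The maximal correlation between two vectors made of independent pairs equals the largest maximal correlation of a pair (Witsenhausen, 1975). Hence the maximal correlation of $X_0$ and $X_h$ is at most $|\rho_0|^h\le(1-2\delta)^h$. By the Markov property, every function $f$ then satisfies
$$\mathrm{Var}\Big\{\frac1n\sum_tf(X_{t-1},X_t)\Big\}\le\frac Cn\,\mathrm{Var}f(X_0,X_1).$$
Apply this to $\xi$ and to $\partial_\omega^jR_\omega$, and use $\sup g^2\le C\int(g^2+g'^2)$ on $[-T,T]$. We obtain
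$$\mathrm P\big(\|F_n-F\|_{C^1[-T,T]}\ge\epsilon\big)\le \frac C{n\epsilon^2},\qquad0<\epsilon\le1 .$$
The same moment bounds give $|F''|\le C$.

**Step 4. Proof of (i).** By (A.5), $F(\omega_0)=0$ and $F'(\omega_0)\le-\kappa$. There is therefore a constant $h\in(0,1)$ with $F'\le-\kappa/2$ on $[\omega_0-h,\omega_0+h]$. For $|\omega-\omega_0|\ge h$, we have $|F(\omega)|\ge\kappa h$, and $F(\omega)$ has the sign of $\omega_0-\omega$.

If $\|F_n-F\|_{C^1}<\kappa h/2$, then $F_n$ has exactly one zero in $[-T,T]$, with the stated signs on either side. Steps 1 and 3 now prove (i).

**Step 5. Proof of (ii).** Write $\bar m_\omega=n^{-1}\sum_tm_\omega(X_{t-1},X_t)$. The EM map is
$$\theta\mapsto\left(\frac{\bar m_\omega}{\bar x},\ \frac{\bar y-\bar m_\omega}{N-\bar x}\right),$$
and by (A.4) its fixed points are the stationary points of $L_n$.

Almost surely, the four transitions within $\{0,N\}$ eventually have relative frequencies above some constant $\epsilon>0$. The image of the EM map then lies in $[\epsilon,1-\epsilon]^2$, and $L_n\to-\infty$ at the boundary of $(0,1)^2$. So a global maximizer exists, and all stationary points lie in a fixed region $|\omega|\le T'$, where $T'\ge T$. By the ergodic theorem, $F_n\to F$ in $C^1[-T',T']$ almost surely. Step 4, with $T'$ in place of $T$, gives uniqueness.

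Finally, as in the proof of Theorem 2, each EM step increases $L_n$ by at least a positive multiple of its squared length. The step lengths therefore tend to zero, and every limit point of the iterates is the unique fixed point. ∎

**Proof of Theorem 4.** Put
$$M=\lceil20\sqrt r\,\rceil,\qquad N=2Mr,\qquad d=200M,\qquad g=\lfloor r/d\rfloor .$$
For large $r$, $g\ge\sqrt r/5000$. Choose $g$ disjoint rings of $d$ states each.

For $S\subseteq\{1,\dots,g\}$, define $P^S$ as follows. A unit in ring $j$ moves one step forward with probability $(M+\mathbf 1\{j\in S\})/(2M)$, and otherwise stays. A unit outside the rings stays. Each $P^S$ is doubly stochastic.

For any stochastic matrix $P$, let $\Pi_P$ be the law of $(\mathbf X_0,\mathbf X_1)$ when the units start independently and uniformly and make one transition according to $P$. If $P_0$ is positive and doubly stochastic, then $\mathcal L(P)=-\mathrm{KL}(\Pi_{P_0}\|\Pi_P)$.

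**Step 1. Every $P^S$ fits $P^\emptyset$ well.** Let $\mathbf T$ be the unobserved table of transition counts under $P^\emptyset$. Its margins are $(\mathbf X_0,\mathbf X_1)$. Let $\nu_S$ be the multinomial mass function of the table under $P^S$.

Let $\mathbf v$ be the table equal to $+1$ on the forward cells of the rings in $S$, to $-1$ on their diagonal cells, and to zero elsewhere. All row and column sums of $\mathbf v$ vanish. Put $\mathcal G=\{\mathbf t:\mathbf t+\mathbf v\ge0\}$ and
$$\tilde\nu(\mathbf t)=\begin{cases}(1-1/M)\,\nu_S(\mathbf t+\mathbf v),&\mathbf t\in\mathcal G,\\ \nu_S(\mathbf t)/M,&\mathbf t\notin\mathcal G.\end{cases}$$
Translation by $\mathbf v$ is injective and preserves margins. So the sum of $\tilde\nu$ over tables with given margins is at most the $\Pi_{P^S}$-probability of those margins. By the log-sum inequality,
$$\mathrm{KL}(\Pi_{P^\emptyset}\|\Pi_{P^S})\le \mathrm E\log\frac{\nu_\emptyset(\mathbf T)}{\tilde\nu(\mathbf T)}. \tag{A.7}$$

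For a state $x$ in a ring of $S$, let $T_x^+$ and $T_x^-$ be the numbers of units that move and that stay. Both have the law of a variable $V\sim\mathrm B(N,M/N)$. On $\mathcal G$, we have $\log\{\nu_\emptyset(\mathbf T)/\nu_S(\mathbf T+\mathbf v)\}=\sum_x\zeta_x$, where the sum is over these states and
$$\zeta_x=\log\frac{T_x^++1}{\max(T_x^-,1)}+\log\frac{M-1}{M+1}-T_x^+\log\Big(1+\frac1M\Big)-T_x^-\log\Big(1-\frac1M\Big).$$
The first term has expectation
$$\mathrm E\log\frac{V+1}{\max(V,1)}\le \mathrm E\Big[\frac1{V+1}+\frac3{(V+1)(V+2)}\Big]\le\frac1M+\frac3{M^2}.$$
The second term is at most $-2/M$. The last two together have expectation $-M\log(1-M^{-2})\le M^{-1}+M^{-2}$. The terms of order $1/M$ cancel, leaving
$$\mathrm E\zeta_x\le4/M^2 .$$

Both $\sum_x|\zeta_x|$ and $|\log\{\nu_\emptyset(\mathbf T)/\nu_S(\mathbf T)\}|$ are at most an absolute constant times $N$. Also $\mathrm P(\mathbf T\notin\mathcal G)\le re^{-M}$. Hence, for large $r$ and all $S$, (A.7) gives
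$$\mathrm{KL}(\Pi_{P^\emptyset}\|\Pi_{P^S})\le\frac{4r}{M^2}-\log\Big(1-\frac1M\Big)+O(Nre^{-M})<\frac1{50}. \tag{A.8}$$

**Step 2. The winding numbers.** Number the states of ring $j$ consecutively by $h_j(x)\in\{0,\dots,d-1\}$, and put $h_j=0$ outside that ring. Define
$$\chi_j=\exp\Big[\frac{2\pi \mathrm i}{d}\sum_xh_j(x)\{X_1(x)-X_0(x)\}\Big],\qquad\varphi_j(P)=\frac1r\sum_{x,y}P_{xy}\,e^{2\pi \mathrm i\{h_j(y)-h_j(x)\}/d}.$$
The variable $\chi_j$ is a function of the observed counts. It is also a product of i.i.d. contributions of the $N$ units. Therefore, for every stochastic matrix $P$,
$$\mathrm E_{\Pi_P}\chi_j=\varphi_j(P)^N. \tag{A.9}$$

Write $M_j=M+\mathbf 1\{j\in S\}$. Then
$$\varphi_j(P^S)=1+z,\qquad z=\frac{dM_j}N\big(e^{2\pi \mathrm i/d}-1\big).$$
Here $N|z|^2\le4\pi^2M_j^2/N\to0$ and $|Nz-2\pi \mathrm iM_j|\le2\pi^2M_j/d\to\pi^2/100$. So for large $r$, with the principal logarithm,
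$$\big|N\log\varphi_j(P^S)-2\pi \mathrm iM_j\big|<1/8 . \tag{A.10}$$

**Step 3. Positive entries.** Replace every $P^S$ by $(1-\epsilon)P^S+\epsilon\mathbf 1\mathbf 1^\top/r$, which is still doubly stochastic. The likelihood ratios of $\Pi_{P^\emptyset}$ to $\Pi_{P^S}$ remain in $[2^{-N},2^N]$. The divergences in (A.8) are therefore continuous as $\epsilon\downarrow0$. Fix $\epsilon>0$ so small that (A.8) and (A.10) still hold for all $S$ and $j$, and set $P_0=P^\emptyset$.

**Step 4. Separation.** The set $\mathcal D=\{\mathcal L\ge-1/32\}$ is compact, and by (A.8) it contains every $P^S$. For $P\in\mathcal D$, Pinsker's inequality bounds the total variation distance between $\Pi_{P_0}$ and $\Pi_P$ by $1/8$. By (A.9) and (A.10),
$$|\varphi_j(P)^N-1|\le\tfrac14+(e^{1/8}-1)<\tfrac12 .$$

The set $\{z:\operatorname{Re}z^N>0\}$ consists of $N$ disjoint open sectors, centred at the arguments $2\pi l/N$, $l\in\mathbb Z/N\mathbb Z$. Let $l_j(P)$ be the index of the sector containing $\varphi_j(P)$. The map $(l_1,\dots,l_g)$ is locally constant on $\mathcal D$. By (A.10), $l_j(P^S)=M+\mathbf 1\{j\in S\}$. The $2^g$ matrices $P^S$ therefore lie in distinct level sets of this map, each of which is compact and open relative to $\mathcal D$.

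Choose a maximizer of $\mathcal L$ in each of these sets. Every sufficiently close stochastic matrix either lies in the same set or has $\mathcal L<-1/32$. Each chosen point is thus a local maximizer over all stochastic matrices.

Finally, the event that all units start in $x$ and move to $y$ is observable, and has $\Pi_P$-probability $(P_{xy}/r)^N$. Since $P_0$ is positive, $\mathcal L(P)>-\infty$ forces all entries of $P$ to be positive, and $\mathcal L(P)=0$ forces $P=P_0$. ∎

**Proof of Theorem 5.** Write $G_j=G(\cdot\,;\theta_j)$. The state space is finite, and the transition frequencies in each regime converge to their stationary values. Hence
$$\sup_{\theta\in\Theta}\big\|n^{-1}\{S_{\tau_j}(\theta)-S_{\tau_{j-1}}(\theta)\}-w_jG_j(\theta)\big\|=o_p(1). \tag{A.11}$$
On $\Theta$ we have $e^{-|\omega|}\ge\delta^2$, and the stationary probabilities $p_j$ lie in $[\delta,1-\delta]$. So (2.2) gives
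$$\langle G_j(\theta),\theta_j-\theta\rangle\ge4\delta^3\|\theta_j-\theta\|^2 . \tag{A.12}$$

The first-order condition for $\hat\theta_{\tau_1}$, together with (A.11) and (A.12), gives $\hat\theta_{\tau_1}\to\theta_1$ in probability. Moreover $G_1(\theta_1)=0$, whereas $G_2(\theta_1)\ne0$ by (A.12). Hence $w_1G_1+w_2G_2$ has no zero on some closed ball of radius $2\epsilon$ about $\theta_1$ inside the interior of $\Theta$.

By (A.11), with probability tending to one $S_{\tau_2}$ has no zero on this ball, so $\hat\theta_{\tau_2}$ lies outside it. Thus $\|\hat\theta_{\tau_1}-\hat\theta_{\tau_2}\|\ge\epsilon$ with probability tending to one. One of these two estimators is then at distance at least $\epsilon/2$ from $\hat\theta_n$. This proves the first assertion.

For the second, put $D_k=S_k(\tilde\theta_n)-(k/n)S_n(\tilde\theta_n)$, so that $D_0=D_n=0$. Summation by parts, (4.1), (A.11) and (A.12) give
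$$\begin{aligned}\sum_{j=1}^m\langle D_{\tau_j},\theta_j-\theta_{j+1}\rangle&=\sum_{j=1}^{m+1}\langle D_{\tau_j}-D_{\tau_{j-1}},\theta_j-\tilde\theta_n\rangle\\&\ge4\delta^3n\sum_{j=1}^{m+1}w_j\|\theta_j-\tilde\theta_n\|^2-o_p(n).\end{aligned}$$
The last sum is at least $\sum_jw_j\|\theta_j-\bar\theta\|^2$. The left side is at most $\max_k\|D_k\|\sum_j\|\theta_{j+1}-\theta_j\|$. ∎

**Proof of Theorem 6.** For $i=0,1$, let $\pi_i$ be the stationary law of $(\mathbf X_0,\mathbf X_1)$ under $P_i$. For a distribution $f$ on pairs of count vectors, put
$$\mathcal L_f(P)=\sum_{\mathbf x,\mathbf y}f(\mathbf x,\mathbf y)\log\frac{\mathrm P_P(\mathbf y\mid\mathbf x)}{\mathrm P_{P_1}(\mathbf y\mid\mathbf x)} .$$
Pinsker's inequality, applied to the events on which all units move from $x$ to $y$, gives $\mathcal L_{\pi_1}(P)\le-c\|P-P_1\|^2$ on $\Theta$ for some $c>0$. Since $P_1$ is an interior local maximizer of $\mathcal L_{\pi_0}$, Taylor's theorem gives $\mathcal L_{\pi_0}(P)\le C\|P-P_1\|^2$ on $\Theta$.

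Put $\pi^w=w\pi_1+(1-w)\pi_0$. There is then a $\lambda_*<1$ such that
$$\mathcal L_{\pi^w}(P)\le-\tfrac c2\|P-P_1\|^2,\qquad P\in\Theta,\quad w\in[\lambda_*,1].$$

Let $f_k$ be the empirical distribution of the first $k$ transitions, and let $w(k)=\min(1,[n\lambda]/k)$. For large $n$, $w(k)\ge\lambda_*$ for all $k\le n$. The functional central limit theorem for finite ergodic Markov chains, applied in each regime, gives
$$\max_{k\le n}k\,\|f_k-\pi^{w(k)}\|=O_p(\sqrt n). \tag{A.13}$$
The log transition probabilities are Lipschitz on $\Theta$. So the CML estimator $\hat P_k$ satisfies
$$0\le\mathcal L_{f_k}(\hat P_k)\le-\tfrac c2\|\hat P_k-P_1\|^2+C\|f_k-\pi^{w(k)}\|\,\|\hat P_k-P_1\| .$$
Hence $\max_kk\|\hat P_k-P_1\|=O_p(\sqrt n)$, which gives $C_n^{CML}=O_p(1)$.

The score at $P_1$ has mean zero under both $\pi_1$ and $\pi_0$. So (A.13) gives $\max_k\|S_k(P_1)\|=O_p(\sqrt n)$. Also
$$\max_k\|S_k(\hat P_n)-S_k(P_1)\|\le Cn\|\hat P_n-P_1\|=O_p(\sqrt n).$$
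Therefore $C_n^S=O_p(1)$. ∎
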